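\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

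\title{The Optimal Order of Directional Hessian Bounds for\\ Brenier Maps to Compact Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu$ have finite second moment and density proportional to $e^{-V}$ on $\R^{d}$, where $\D^{2}V\preceq Q$ and $Q\succ0$. Let $\nu$ be a log-concave probability measure carried by a convex body $K$, and let $\Phi$ be the Brenier potential from $\mu$ to $\nu$. Gw\'o\'zd\'z proved that $\partial_{vv}\Phi\leq C\sqrt{\langle Qv,v\rangle}\,w_{K}(v)$, where $w_{K}$ is the width function of $K$. We lower the right-hand side to a universal multiple of $N_{Q,K}(v)^{2}$, where $N_{Q,K}$ is a real interpolation gauge between these two norms, built on the Orlicz function $b^{4/3}\log^{-1/3}(e+1/b)$. For every $Q$, $K$, and $v$, we construct an example which attains the new bound up to a universal factor. The example has one additional coordinate, a Gaussian source, and a log-concave target on a cylinder over $K$.

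Consequently, the matrix form of Caffarelli's theorem has no dimension-free analogue for compact supports. For the standard Gaussian source in dimension $d\geq2$, the least $\kappa$ such that $\D^{2}\Phi\preceq\kappa E$ for every $E\succ0$ and every log-concave target carried by the ellipsoid $EB_{2}^{d}$ has order exactly $\sqrt{d/\log d}$.
\end{abstract}

\section{Introduction}

\subsection{The problem}

Let $\nabla\Phi$ be the Brenier map \cite{Brenier} between probability densities proportional to $e^{-V}$ and $e^{-W}$ on $\R^{d}$. If $\D^{2}V\preceq Q$ and $\D^{2}W\succeq\Sigma^{-1}$ for positive definite matrices $Q$ and $\Sigma$, the matrix form of Caffarelli's theorem \cite{Caffarelli}, \cite[Theorem 5.5]{GozlanSylvestre} reads
\begin{equation}\label{eq:caffarelli}
\D^{2}\Phi\preceq Q\#\Sigma:=Q^{1/2}\bigl(Q^{-1/2}\Sigma Q^{-1/2}\bigr)^{1/2}Q^{1/2}.
\end{equation}
A pair of Gaussians gives equality, so \eqref{eq:caffarelli} is the best bound for every choice of the matrices and in every direction.

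Answering a question of Kolesnikov \cite{Kolesnikov}, Gw\'o\'zd\'z showed that bounded support can replace uniform convexity of $W$ at no cost in the dimension. If the target is log-concave and carried by $K$, then
\begin{equation}\label{eq:gwozdz}
\partial_{vv}\Phi\leq C_{1}\sqrt{\langle Qv,v\rangle}\,w_{K}(v)
\qquad(v\in\R^{d}),
\end{equation}
where $w_{K}(v)$ is the width of $K$ along $v$ and $C_{1}<0.463$ \cite[Theorem 1.1]{Gwozdz}. Product examples show that $C_{1}$ cannot be lowered below $1/\sqrt{2\pi}$, but they only test coordinate directions. For the ellipsoid with matrix $\Sigma$, the bound \eqref{eq:gwozdz} is a multiple of $\sqrt{\langle Qv,v\rangle\langle\Sigma v,v\rangle}$. This can exceed $\langle(Q\#\Sigma)v,v\rangle$ by an arbitrarily large factor when $v$ has components at several scales.

Two questions follow. Does \eqref{eq:caffarelli} hold, up to a universal constant, for log-concave targets carried by this ellipsoid? And for a general convex body, what is the correct right-hand side in \eqref{eq:gwozdz}?

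The first answer is negative, and the loss is of order $\sqrt{d/\log d}$. We answer the second question up to universal constants, for every $Q$, $K$, and $v$, provided that the examples may use one additional coordinate.

\subsection{Notation}

We write $\gamma_{d}$ for the standard Gaussian measure, $B_{2}^{d}$ for the closed Euclidean unit ball, and $B_{\rho}(y)$ for an open ball. Subscripts denote partial or directional derivatives. The relation $\asymp$ means equality up to universal positive factors. For $Q\succ0$ and a convex body $K\subset\R^{d}$, we set
\[
|v|_{Q}:=\sqrt{\langle Qv,v\rangle},
\qquad
w_{K}(v):=\max_{y,y'\in K}\langle y-y',v\rangle.
\]
A pair of probability measures $(\mu,\nu)$ is \emph{$(Q,K)$-admissible} if two conditions hold. The source $\mu=Z_{\mu}^{-1}e^{-V}\dd x$ has finite second moment, $V$ is finite, and $\frac12|\cdot|_{Q}^{2}-V$ is convex. The target $\nu$ is log-concave, possibly singular, and $\nu(K)=1$. These are the hypotheses under which \eqref{eq:gwozdz} holds. Bounds on $\partial_{vv}\Phi$ and $\D^{2}\Phi$ are meant in the sense of distributions.

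For $k\in\Z$, consider the norm
\begin{equation}\label{eq:bk}
b_{k}(v):=\min_{z\in\R^{d}}\bigl\{2^{k}|v-z|_{Q}+2^{-k}w_{K}(z)\bigr\},
\end{equation}
which is a rescaled Peetre functional. It satisfies
\begin{equation}\label{eq:bk-basic}
b_{k}(v)\leq\min\bigl\{2^{k}|v|_{Q},\,2^{-k}w_{K}(v)\bigr\},
\qquad
b_{k+1}(v)\leq2b_{k}(v).
\end{equation}
For $b>0$, let
\[
\ell(b):=\log(e+1/b),
\qquad
\omega(b):=b^{4/3}\ell(b)^{-1/3},
\]
and let $\omega(0):=0$. The function $\ell\geq1$ decreases and $b\ell(b)$ increases. Hence
\begin{equation}\label{eq:omega}
\omega(b)/b\text{ increases},
\qquad
\omega(b)/b^{2}\text{ decreases},
\qquad
\tfrac12\ell(b)\leq\ell(2b)\leq\ell(b).
\end{equation}
Our results are expressed through the gauge
\begin{equation}\label{eq:N}
N_{Q,K}(v):=\inf\Bigl\{\lambda>0:\sum_{k\in\Z}\omega\bigl(b_{k}(v)/\lambda\bigr)\leq1\Bigr\}.
\end{equation}
For $v\neq0$, the sum equals $1$ at $\lambda=N_{Q,K}(v)$.

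The proofs are written for $Q=\Id$. To reduce to this case, replace $\Phi$ by $\Phi\circ Q^{-1/2}$, $K$ by $Q^{-1/2}K$, and $v$ by $Q^{1/2}v$. The source and target are pushed forward by $Q^{1/2}$ and $Q^{-1/2}$, respectively. Neither the numbers $b_{k}(v)$ nor the bounds on $\partial_{vv}\Phi$ change.

\subsection{Main results}

The first theorem strengthens \eqref{eq:gwozdz}, apart from the value of the constant.

\begin{theorem}[Interpolation bound]\label{thm:upper}
There is a universal constant $C$ with the following property. Let $Q\succ0$, let $K\subset\R^{d}$ be a convex body, and let $\Phi$ be the Brenier potential of a $(Q,K)$-admissible pair. Then
\[
\partial_{vv}\Phi\leq C\,N_{Q,K}(v)^{2}
\qquad(v\in\R^{d}).
\]
\end{theorem}

Indeed, \eqref{eq:bk-basic} and $\omega(b)\leq b^{4/3}$ show that $N_{Q,K}(v)^{2}$ is at most a universal multiple of $|v|_{Q}w_{K}(v)$. Our main result is a matching example for each choice of the data.

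\begin{theorem}[Sharpness for every body and direction]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $n\geq1$, let $Q\succ0$, let $K\subset\R^{n}$ be a convex body, and let $v\in\R^{n}$. Set $\bar v:=(0,v)\in\R^{1+n}$. Then there exist $R>0$ and a log-concave probability measure $\nu$ with support $[-R,R]\times K$ such that the Brenier potential $\Phi$ from $\gamma_{1}\otimes\mathcal{N}(0,Q^{-1})$ to $\nu$ is smooth and
\[
\sup_{\R^{1+n}}\Phi_{\bar v\bar v}\geq c\,N_{Q,K}(v)^{2}.
\]
\end{theorem}

The additional coordinate does not affect the upper bound. For the data $\diag(1,Q)$, $[-R,R]\times K$, and $\bar v$, setting the first coordinate of $z$ to zero does not increase either term in \eqref{eq:bk}. The numbers $b_{k}$, and hence the gauge, are therefore those of $(Q,K,v)$. Thus any valid bound which is unchanged by passing to such a cylinder, as \eqref{eq:gwozdz} is, must be at least $cN_{Q,K}(v)^{2}$.

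We next compare with \eqref{eq:caffarelli}. Let $\kappa_{d}$ be the least constant such that
\[
\D^{2}\Phi\preceq\kappa_{d}\,Q\#\Sigma
\]
for all $Q,\Sigma\succ0$ and all $(Q,\Sigma^{1/2}B_{2}^{d})$-admissible pairs on $\R^{d}$. Let $\kappa_{d}^{G}$ be the corresponding constant when $Q=\Id$ and $\mu=\gamma_{d}$. In this case, $Q\#\Sigma=\Sigma^{1/2}$.

\begin{theorem}[Targets in an ellipsoid]\label{thm:ellipsoid}
For $d\geq2$,
\[
\kappa_{d}^{G}\asymp\kappa_{d}\asymp\sqrt{\frac{d}{\log d}}.
\]
\end{theorem}

\subsection{Exponents}

For $1\leq q\leq\infty$, let $\|v\|_{q}$ be the $\ell^{q}(\Z)$ norm of $(b_{k}(v))_{k}$. This is a norm of the real interpolation space with parameters $(1/2,q)$ between $|\cdot|_{Q}$ and $w_{K}$. Up to constants, \eqref{eq:gwozdz} is equivalent to the bound $\partial_{vv}\Phi\leq C\|v\|_{1}^{2}$ (see \cite[Section 3.5]{BerghLofstrom}). For ellipsoids, the geometric mean corresponds to $q=2$. The correct exponent lies strictly between the two.

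\begin{corollary}[The critical exponent]\label{cor:exponent}
Let $1\leq q\leq\infty$. The estimate $\partial_{vv}\Phi\leq C\|v\|_{q}^{2}$ holds for all admissible data, with $C$ independent of the dimension, if and only if $q\leq4/3$. For $q>4/3$, it already fails for standard Gaussian sources.
\end{corollary}

A single example separates all of these bounds. In $\R^{n}$, $n\geq2$, take
\begin{equation}\label{eq:example}
Q=\Id,
\qquad
K=\diag(4,4^{2},\dots,4^{n})B_{2}^{n},
\qquad
v=(2^{-1},2^{-2},\dots,2^{-n}).
\end{equation}
The right-hand side of \eqref{eq:gwozdz} has order $2^{n}$. Applying \eqref{eq:gwozdz} to each coordinate of $v$ and using the triangle inequality gives order $n^{2}$. The geometric mean would give $n$. The order of $N_{Q,K}(v)^{2}$ is $n^{3/2}/\sqrt{\log n}$.

\subsection{Related works}

\paragraph{Bounded support.}
Kolesnikov \cite[Theorem 4.2]{Kolesnikov} obtained a Lipschitz bound of order $\sqrt d$ times the diameter for the map from $\gamma_{d}$ to the uniform measure on a convex body. The closest earlier work is \cite{Gwozdz}, which removes this factor and proves \eqref{eq:gwozdz}. Applied along the axes of an ellipsoid, \eqref{eq:gwozdz} gives $\kappa_{d}\leq2C_{1}d$, while the examples of \cite{Gwozdz} give only a constant lower bound. We use \eqref{eq:gwozdz} as an input. We also take from \cite{Gwozdz} the idea of maximising a translated corrector jointly in the base point and the translation. The reflected test direction in Lemma \ref{lem:corrector} is familiar from two-point maximum principles such as \cite{AndrewsClutterbuck}.

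\paragraph{Matrix bounds.}
The estimate \eqref{eq:caffarelli} is due to Valdimarsson \cite{Valdimarsson} and to Chewi and Pooladian \cite{ChewiPooladian} under commutation hypotheses, and to Gozlan and Sylvestre \cite{GozlanSylvestre} in general. Gw\'o\'zd\'z \cite{GwozdzLipschitz} proved matrix bounds which allow Lipschitz perturbations of both potentials. All of these results need a uniformly convex target potential, or a perturbation of one. Theorem \ref{thm:ellipsoid} gives the cost of replacing this hypothesis by a condition on the support.

\paragraph{Tools used in the construction.}
Parabolic Monge--Amp\`ere equations for optimal transport are studied in \cite{KimStreetsWarren,Berman}. Recovering a parabolic problem from elliptic ones in one more variable is the principle of elliptic regularisation, as in \cite{Ilmanen}. The path in Section \ref{sec:sharpness} is modelled on the description of interpolation spaces as spaces of traces \cite{LionsPeetre}.

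\subsection{Proof strategy}

The lower bound is attained far in the tail of the additional coordinate. There, the large drift of the Gaussian makes this coordinate act as a time variable, and the Legendre transform of $\Phi$ approximately solves
\[
\psi_{t}+\tfrac12|\nabla\psi|^{2}-\log\det\D^{2}\psi=W_{0}(t,\cdot).
\]
Log-concavity of the target then only requires strict convexity of $W_{0}$ at each fixed time. We use this freedom to concentrate each slice of the target near a segment, or needle, which rotates with time. The Hessian of $\Phi$ is built up along a long needle and then carried by the rotation. When a time $\tau$ remains, the needle may be shortened to a length proportional to $\sqrt\tau$, up to a logarithm, with little effect on the Hessian at its centre. A short needle can turn towards directions in which $K$ is thin. The cost of turning is quadratic in the angular velocity, so the gains from many scales can be accumulated.

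For the upper bound, we change the direction one scale at a time. A maximum principle for a Taylor remainder of high order produces a long segment on which $\Phi_{uu}$ is close to its supremum on average. Along such a segment, a derivative $\Phi_{z}$ in a thin direction $z$ is almost affine. Its oscillation is at most $w_{K}(z)$, so its slope is small, and replacing $u$ by $u-z$ loses little. The order of the remainder is chosen logarithmically, which gives the same logarithm as in the construction.

\subsection{Organisation}

Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Section \ref{sec:needles} shows how to turn a rotating needle into a Brenier map, and Section \ref{sec:sharpness} constructs the needle for Theorem \ref{thm:lower}. Section \ref{sec:ellipsoids} deduces Theorem \ref{thm:ellipsoid} and Corollary \ref{cor:exponent}. Section \ref{sec:open} discusses the scope of the examples.

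\section{Maximum principle estimates}\label{sec:upper}

\subsection{The smooth setting}

We call an $(\Id,K)$-admissible pair \emph{smooth} if $V\in C^{\infty}(\R^{d})$ and $\nu=Z_{\nu}^{-1}e^{-W}\mathbf{1}_{\Omega}\dd y$, where $\Omega\subset K$ is open and convex and $W$ is smooth near $\overline\Omega$. We need two known results.

\begin{proposition}[Regularity; {\cite[Theorem 1.1]{CorderoFigalli}, \cite[Proposition 2.1]{Gwozdz}}]\label{prop:regularity}
For a smooth pair, $T:=\nabla\Phi$ is a smooth diffeomorphism from $\R^{d}$ onto $\Omega$, and $A:=\D^{2}\Phi\succ0$ satisfies
\begin{equation}\label{eq:MA}
\log\det A=W(T)-V+\log(Z_{\nu}/Z_{\mu}).
\end{equation}
\end{proposition}

\begin{proposition}[Approximation; {\cite[Lemmas 3.2, 3.5, and 3.7]{Gwozdz}}]\label{prop:approximation}
The Brenier potential of an $(\Id,K)$-admissible pair is a locally uniform limit of Brenier potentials of smooth $(\Id,K)$-admissible pairs.
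\end{proposition}

In more detail, the cited lemmas state the following. Gaussian convolution smooths the source and preserves $\D^{2}V\preceq\Id$. A log-concave measure whose support is a convex body is a total variation limit of smooth targets inside that body. Normalised potentials converge locally uniformly when the sources, with positive densities, converge in $W_{2}$ and the targets converge weakly inside $K$. A singular target, the law of $Y$, is first replaced by the law of $(1-\eps)Y+\eps Y'$, with $Y'$ independent and uniform on $K$.

Until the end of this section, we fix a smooth pair and set
\[
H(v):=\sup_{\R^{d}}\Phi_{vv}.
\]
By \eqref{eq:gwozdz}, we have $H(v)\leq|v|\,w_{K}(v)$. In particular, $\sqrt H$ is a norm.

Following \cite{Gwozdz}, consider the linearised operator and the translated corrector
\[
\cL f:=\tr(A^{-1}\D^{2}f)-\langle\nabla W(T),\nabla f\rangle,
\qquad
G_{m}(x):=\Phi(x+m)-\Phi(x)-\Phi_{m}(x).
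\]
Differentiating \eqref{eq:MA} gives $\cL\Phi_{m}=-V_{m}$. Concavity of $\log\det$, convexity of $W$, and \eqref{eq:MA} give $\cL[\Phi(\cdot+m)-\Phi]\geq V-V(\cdot+m)$. Since $\D^{2}V\preceq\Id$, we obtain
\begin{equation}\label{eq:LG}
\cL G_{m}\geq-\tfrac12|m|^{2}.
\end{equation}

\subsection{A corrector of higher order}

The corrector $G_{ru}(x)$ integrates $\Phi_{uu}(x+su)$ against the weight $r-s$. We raise this weight to a power $p$. The resulting lemma gives information on segments which are longer by a factor of order $\sqrt p$.

\begin{lemma}[Weighted averages along segments]\label{lem:corrector}
Let $u\neq0$, let $\beta>0$, and let $p\geq2$ be an integer. Then
\[
\sup_{x\in\R^{d}}\frac{p+1}{\beta}\int_{0}^{\beta}\Bigl(1-\frac s\beta\Bigr)^{p}\Phi_{uu}(x+su)\dd s
\geq H(u)\exp\Bigl(-\frac{|u|^{2}\beta^{2}}{4(p+1)}\Bigr).
\]
\end{lemma}

\begin{proof}
Translating the target does not change $\D^{2}\Phi$, so we may assume that $0\in\Omega$. The strictly convex function $\Phi$ then has a minimum, which we take to be $0$, and $\Phi(x)\to\infty$ as $|x|\to\infty$. Both $\nabla\Phi$ and $\cL\Phi=d-\langle\nabla W(T),T\rangle$ are bounded.

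Set $q:=|u|^{2}/(4(p+1))$, $a(x):=\Phi_{uu}(x)$, and
\[
J(x,r):=\int_{0}^{r}(r-s)^{p}a(x+su)\dd s
=p(p-1)\int_{0}^{r}(r-s)^{p-2}G_{su}(x)\dd s.
\]
We apply \eqref{eq:LG} to the second expression, and differentiate and integrate by parts in the first. This gives
\begin{equation}\label{eq:J}
\cL J\geq-4qr^{p+1},
\qquad
J_{u}=J_{r}-r^{p}a,
\qquad
J_{rr}-J_{ur}=pr^{p-1}a.
\end{equation}
Fix $0<\alpha<H(u)$ and let $\Theta(r):=\alpha\int_{0}^{r}s^{p}e^{-qs^{2}}\dd s$. Since $\Theta(\beta)\geq\alpha e^{-q\beta^{2}}\beta^{p+1}/(p+1)$, it suffices to prove that $J(x,\beta)>\Theta(\beta)$ for some $x$. Suppose that this fails.

At a point where $a>\alpha$, we have $J>\Theta$ for small $r>0$. Moreover, $0\leq J\leq H(u)r^{p+1}$. For small $\eps>0$, the function
\[
Z(x,r):=J(x,r)-\Theta(r)-\eps\Phi(x)
\]
therefore attains a maximum on $\R^{d}\times[0,\beta]$, and this maximum exceeds a positive number independent of $\eps$. A maximum point $(x,r)$ satisfies $r_{0}\leq r<\beta$, with $r_{0}>0$ independent of $\eps$.

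\textit{First-order conditions.}
We have $J_{r}=\Theta'$ and $J_{u}=\eps\Phi_{u}$. By \eqref{eq:J},
\[
a(x)=\alpha e^{-qr^{2}}+O(\eps).
\]

\textit{Second-order conditions.}
Complete $f_{1}:=u/\sqrt a$ to a basis $(f_{i})$ which is orthonormal for $A(x)$, so that $\sum_{i}f_{i}f_{i}^{\top}=A(x)^{-1}$. We evaluate the Hessian of $Z$ in $(x,r)$ on the vectors $(f_{1},-2/\sqrt a)$ and $(f_{i},0)$, $i\geq2$, and add the results. The first vector moves the two ends of the segment in opposite directions. Since $\nabla_{x}Z=0$, we obtain
\[
0\geq\cL Z+\frac4a(Z_{rr}-Z_{ur})
=\cL J-\eps\cL\Phi+4\Bigl(pr^{p-1}-\frac{\Theta''(r)}a\Bigr).
\]
Now $\Theta''(r)=\alpha e^{-qr^{2}}(pr^{p-1}-2qr^{p+1})$. The right-hand side is thus at least
\[
-4qr^{p+1}+8qr^{p+1}-O(\eps)\geq4qr_{0}^{p+1}-O(\eps),
\]
which is positive for small $\eps$. This is a contradiction.
\end{proof}

\subsection{The estimate at one scale}

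\begin{proposition}[Change of direction]\label{prop:one-scale}
There is a universal constant $C_{0}\geq1$ such that the following holds. Let $u,z\in\R^{d}$ and $b,\lambda>0$ satisfy $\max\{|u|,|z|\}\,w_{K}(z)\leq b^{2}$ and $H(u)\leq\lambda^{2}$. Then
\[
H(u)-H(u-z)\leq C_{0}\lambda^{2}\omega(b/\lambda).
\]
\end{proposition}

\begin{proof}
We may assume that $u\neq0$. By \eqref{eq:omega}, the right-hand side increases with $\lambda$, so homogeneity reduces the claim to $H(u)=\lambda=1$. The left-hand side is then at most $1$, and we may also assume that $b\leq e^{-9}$. We choose
\[
p:=\Bigl\lfloor\tfrac13\log\tfrac1b\Bigr\rfloor\geq3,
\qquad
\zeta:=b^{2/3}p^{-1/6},
\qquad
\beta:=\frac{\sqrt p\,\zeta}{|u|},
\qquad
\sigma:=\frac\beta p.
\]
Since $p\geq\ell(b)/8$, $2^{p/2}p^{1/6}\leq e^{p}\leq b^{-1/3}$, and $\zeta^{3}=b^{2}/\sqrt p$, we have
\begin{equation}\label{eq:parameters}
\zeta^{2}\leq2\omega(b),
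\qquad
2^{p/2}b\leq\zeta,
\qquad
\frac{w_{K}(z)}\beta\leq\zeta^{2}.
\end{equation}

\textit{Choice of a segment.}
The weight in Lemma \ref{lem:corrector} has integral one. Hence there is a point $x$ such that $h(s):=1-\Phi_{uu}(x+su)\geq0$ has weighted average at most $\zeta^{2}$. The factor $(1-s/\beta)^{p}$ is at least $1/4$ on $[0,\sigma]$ and at least $2^{-p}$ on $[0,\beta/2]$. Therefore,
\begin{equation}\label{eq:defect}
\int_{0}^{\sigma}h\leq4\zeta^{2}\sigma,
\qquad
\int_{0}^{\beta/2}h\leq2^{p}\zeta^{2}\sigma.
\end{equation}

\textit{The slope of $\Phi_{z}$.}
For a function $f$ on $[0,\beta/2]$, let
\[
\Delta f:=f(\sigma)-\Bigl(1-\frac2p\Bigr)f(0)-\frac2p\,f(\beta/2)
\]
be its height above its chord at $\sigma$. Set $F(s):=\Phi_{z}(x+su)$ and, for $t\geq0$,
\[
f^{t}(s):=\Phi(x+su-tz)-\tfrac12s^{2}.
\]
Each $f^{t}$ is concave because $H(u)=1$, so $\Delta f^{t}\geq0$. Since $(f^{0})''=-h$, the second bound in \eqref{eq:defect} gives $\Delta f^{0}\leq\sigma\int_{0}^{\beta/2}h\leq2^{p}\zeta^{2}\sigma^{2}$. Finally, $H(z)\leq b^{2}$ gives $0\leq f^{t}-f^{0}+tF\leq t^{2}b^{2}/2$. Combining these facts, we find
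\[
t\,\Delta F\leq2^{p}\zeta^{2}\sigma^{2}+\tfrac12t^{2}b^{2}.
\]
With $t=2^{p/2}\zeta\sigma/b$ and \eqref{eq:parameters}, this yields $\Delta F\leq2\zeta^{2}\sigma$. The oscillation of $F$ is at most $w_{K}(z)$, so
\begin{equation}\label{eq:slope}
F(\sigma)-F(0)=\Delta F+\frac{2\sigma}\beta\bigl(F(\beta/2)-F(0)\bigr)\leq4\zeta^{2}\sigma.
\end{equation}

\textit{Conclusion.}
We take the second difference of $\Phi$ at $x+\frac\sigma2u$ with step $\frac\sigma2(u-z)$. Convexity of $\Phi$, \eqref{eq:defect}, and \eqref{eq:slope} give
\begin{align*}
\frac{\sigma^{2}}4H(u-z)
&\geq\Phi\bigl(x+\sigma u-\tfrac\sigma2z\bigr)+\Phi\bigl(x+\tfrac\sigma2z\bigr)-2\Phi\bigl(x+\tfrac\sigma2u\bigr)\\
&\geq\Phi(x+\sigma u)+\Phi(x)-2\Phi\bigl(x+\tfrac\sigma2u\bigr)-\frac\sigma2\bigl(F(\sigma)-F(0)\bigr)\\
&\geq\frac{\sigma^{2}}4-\frac\sigma2\int_{0}^{\sigma}h-2\zeta^{2}\sigma^{2}
\geq\frac{\sigma^{2}}4\bigl(1-16\zeta^{2}\bigr).
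\end{align*}
Thus $1-H(u-z)\leq32\,\omega(b)$.
\end{proof}

\subsection{Summation over scales}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Distributional upper bounds survive locally uniform limits. By Proposition \ref{prop:approximation}, it is therefore enough to treat a smooth pair. Fix $v\neq0$, and write $b_{k}:=b_{k}(v)$ and $N:=N_{\Id,K}(v)$. Let $z_{k}$ attain the minimum in \eqref{eq:bk}, and set $u_{k}:=v-z_{k}$. Then
\[
|u_{k}|\leq2^{-k}b_{k},
\qquad
w_{K}(z_{k})\leq2^{k}b_{k}.
\]
By \eqref{eq:bk-basic}, $u_{k}\to0$ as $k\to+\infty$ and $u_{k}\to v$ as $k\to-\infty$. In particular, $\lambda^{2}:=\sup_{k}H(u_{k})$ is finite and at least $H(v)$.

The difference $z:=u_{k}-u_{k+1}=z_{k+1}-z_{k}$ satisfies $|z|\leq2\cdot2^{-k}b_{k}$ and $w_{K}(z)\leq5\cdot2^{k}b_{k}$. Proposition \ref{prop:one-scale} applies with $u=u_{k}$ and $b=4b_{k}$, and gives
\[
H(u_{k})-H(u_{k+1})\leq C_{0}\lambda^{2}\omega(4b_{k}/\lambda).
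\]
Summing over $k\geq j$ and taking the supremum over $j$, we obtain $1\leq C_{0}\sum_{k}\omega(4b_{k}/\lambda)$. If $\lambda\geq4N$, then \eqref{eq:omega} bounds the last sum by $(4N/\lambda)\sum_{k}\omega(b_{k}/N)=4N/\lambda$. In all cases, $\lambda\leq4C_{0}N$, and so $H(v)\leq16C_{0}^{2}N^{2}$.
\end{proof}

\section{From rotating needles to Brenier maps}\label{sec:needles}

\subsection{Needles}

Let $K\subset\R^{n}$ be a convex body. A dot denotes the derivative in the time variable $t$. A \emph{needle in $K$} consists of a smooth unit vector $\xi(t)\in\R^{n}$, a smooth centre $m(t)\in\R^{n}$, and a smooth bounded function $a(t,s)\geq0$, defined for $t,s\in\R$, with the following properties.
\begin{enumerate}[label=(N\arabic*),leftmargin=3.2em]
\item The function $a$ is even in $s$, is nonincreasing in $|s|$, and vanishes for $t\leq1$. The curves $\xi$ and $m$ are constant for $t\leq1$, and also for all large $t$.
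\item There is $\rho>0$ such that $B_{\rho}(m(t)+s\xi(t))\subset K$ whenever $s=0$ or $a(t,s)>0$.
\item For all sufficiently small $\eps>0$,
\[
a_{t}+(a+\eps)^{2}|\dot\xi|^{2}+\max\bigl\{0,\,a_{s}^{2}-(a+\eps)a_{ss}\bigr\}\leq\tfrac12
\qquad\text{on }\R^{2}.
\]
\end{enumerate}
One should think of $a\,\xi\xi^{\top}$ as the Hessian of the Brenier potential at the point which is sent to $m+s\xi$. In (N3), the second term is the cost of rotation, and the third accounts for diffusion along the needle.

\begin{proposition}[Realisation of a needle]\label{prop:realisation}
Let $(\xi,m,a)$ be a needle in $K$, and suppose that $a_{*}:=a(t_{*},0)>0$. Then there exist $R>0$ and a log-concave probability measure $\nu$ with support $[-R,R]\times K$ such that the Brenier potential $\Phi$ from $\gamma_{1+n}$ to $\nu$ is smooth and, at some point $X$,
\[
\Phi_{\bar v\bar v}(X)\geq\frac{a_{*}}2\langle\xi(t_{*}),v\rangle^{2}
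\qquad(v\in\R^{n}).
\]
\end{proposition}

The proof occupies the rest of this section. It uses a large parameter $M$ and then a second parameter $\Lambda$, chosen in terms of $M$. In this section, the constants $c,C>0$ may depend on $n$, $K$, $t_{*}$, and the needle, but not on $M$ or $\Lambda$. None of them enters the conclusion.

\subsection{The parabolic model}

Define $g(t,s)$ by
\[
g_{ss}=\frac1{a+1/M},
\qquad
g(t,0)=g_{s}(t,0)=0.
\]
For $z\in\R^{n}$, write $s:=\langle z,\xi(t)\rangle$ and $z^{\perp}:=z-s\xi(t)$. With $f:=g_{t}+\frac12g_{s}^{2}-\frac12|\dot\xi|^{2}s^{2}$, we set
\begin{align*}
\psi(t,z)&:=g(t,s)+\frac M2|z^{\perp}|^{2},\\
W_{0}(t,z)&:=f-\log g_{ss}-(n-1)\log M+\frac12|Mz^{\perp}-s\dot\xi|^{2}.
\end{align*}
Gradients and Hessians of $\psi$ and $W_{0}$ are taken in $z$, and $\psi_{t}$ is taken at fixed $z$. Note that $\psi\geq0$ and $\D^{2}\psi\succeq c\,\Id$. By (N1),
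\begin{equation}\label{eq:initial}
\psi=\frac M2|z|^{2},
\qquad
W_{0}=\frac{M^{2}}2|z|^{2}-n\log M
\qquad(t\leq1).
\end{equation}

\begin{lemma}[Properties of the model]\label{lem:model}
For all large $M$, the following statements hold for every $t$ and $z$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.8em]
\item $\D^{2}W_{0}\succ0$.
\item $\bigl|\psi_{t}+\frac12|\nabla\psi|^{2}-\log\det\D^{2}\psi-W_{0}\bigr|\leq CM^{-1}|\nabla\psi|^{2}$.
\item $\psi_{t}+|\nabla\psi|^{2}\geq\frac13|\nabla\psi|^{2}$.
\item If $m(t)+z\in\partial K$, then $\psi(t,z)\geq M\rho^{2}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eps:=1/M$. By (N1), $g_{s}g_{sss}\geq0$. We also have $g_{sst}=-g_{ss}^{2}a_{t}$. Hence
\[
f_{ss}\geq g_{ss}^{2}\bigl(1-a_{t}-(a+\eps)^{2}|\dot\xi|^{2}\bigr),
\qquad
(\log g_{ss})_{ss}=g_{ss}^{2}\bigl(a_{s}^{2}-(a+\eps)a_{ss}\bigr).
\]
By (N3), both $f_{ss}$ and $(f-\log g_{ss})_{ss}$ are at least $g_{ss}^{2}/2$. Since the linear map $z\mapsto(s,Mz^{\perp}-s\dot\xi)$ is injective, (i) follows. Since $f$ and $f_{s}$ vanish at $s=0$, we also obtain $f\geq0$.

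Direct differentiation, with $\dot\xi\perp\xi$, gives
\[
\nabla\psi=g_{s}\xi+Mz^{\perp},
\qquad
\psi_{t}=g_{t}+(g_{s}-Ms)\langle\dot\xi,z^{\perp}\rangle,
\qquad
\det\D^{2}\psi=M^{n-1}g_{ss}.
\]
Completing the square, we find
\[
\psi_{t}+\tfrac12|\nabla\psi|^{2}
=f+\tfrac12|Mz^{\perp}-s\dot\xi|^{2}+g_{s}\langle\dot\xi,z^{\perp}\rangle.
\]
The last term has absolute value at most $|\dot\xi|\,|\nabla\psi|^{2}/(2M)$, and $\dot\xi$ is bounded. This proves (ii), and (iii) follows because $f\geq0$.

For (iv), let $[-s_{1},s_{1}]$ be the closure of $\{0\}\cup\{s:a(t,s)>0\}$. Outside this interval, $g_{ss}=M$. Thus $\psi\geq\frac M2\dist(z,[-s_{1},s_{1}]\xi)^{2}$, and (N2) applies.
\end{proof}

\subsection{The target and the comparison argument}

\begin{proof}[Proof of Proposition \ref{prop:realisation}]
We define a target, together with an approximate solution of its inverse Monge--Amp\`ere equation. Two barriers then show that the true solution is close to the approximate one, even in the tail.

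\textit{The time coordinate.}
Write points of $\R^{1+n}$ as $Y=(y_{0},y)$. For $\Lambda\geq M$, let
\[
x_{0}:=\Lambda y_{0},
\qquad
t=t(y_{0}):=\frac{\log(1+x_{0}^{2})}{2\Lambda},
\qquad
z:=y-m(t).
\]
The derivatives of $t$ in $y_{0}$ are
\[
t'=\frac{x_{0}}{1+x_{0}^{2}},
\qquad
t''=\Lambda\frac{1-x_{0}^{2}}{(1+x_{0}^{2})^{2}}.
\]
Define $R>0$ by $t(R)=M$, and set $\Omega:=(-R,R)\times\operatorname{int}K$. We introduce the smooth functions
\begin{align*}
\overline\Psi(Y)&:=\tfrac12\Lambda y_{0}^{2}+\psi(t,z)+\langle\dot m,z\rangle,\\
W(Y)&:=\tfrac12x_{0}^{2}-\log\Lambda+W_{0}(t,z)+\langle\ddot m,z\rangle-\tfrac12|\dot m|^{2},\\
U(Y)&:=\psi(t,z)+(2n+4)t\geq0.
\end{align*}
The terms containing $\dot m$ and $\ddot m$ compensate for the motion of the centre. For a function $\Psi$ with positive definite Hessian, write
\[
\cF[\Psi]:=\tfrac12|\nabla\Psi|^{2}-\log\det\D^{2}\Psi.
\]

\textit{Choice of $\Lambda$.}
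Fix a large $M$, and let $o(1)$ denote terms which tend to zero uniformly on $\overline\Omega$ as $\Lambda\to\infty$. The pair $(t,y)$ stays in the fixed compact set $[0,M]\times K$. Where $t\leq1$, the functions $\psi$, $W_{0}$, and $m$ do not depend on $t$. Where $t\geq1$, we have $1+x_{0}^{2}\geq e^{2\Lambda}$, so $t'$, $t''$, and $1-x_{0}t'$ are $o(1)$. The chain rule therefore gives
\begin{gather*}
B:=\D^{2}\overline\Psi=\diag(\Lambda,\D^{2}\psi)+o(1),
\qquad
\D^{2}U=\diag\bigl((2n+4)t'',\D^{2}\psi\bigr)+o(1),\\
\D^{2}W=\diag(\Lambda^{2},\D^{2}W_{0})+o(1),
\qquad
\nabla U=\bigl((2n+4)t',\nabla\psi\bigr)+o(1),
\end{gather*}
and
\begin{align*}
\cF[\overline\Psi]-W&=\psi_{t}+\tfrac12|\nabla\psi|^{2}-\log\det\D^{2}\psi-W_{0}+o(1),\\
\cE:=\langle\nabla\overline\Psi,\nabla U\rangle-\tr(B^{-1}\D^{2}U)
&=(2n+4)\Bigl(x_{0}t'-\frac{t''}\Lambda\Bigr)-n+\psi_{t}+|\nabla\psi|^{2}+o(1).
\end{align*}
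Let $Z:=\int_{\Omega}e^{-W}$. The region $t\geq1$ contributes $o(1)$ to this integral. By \eqref{eq:initial},
\[
(2\pi)^{-(n+1)/2}Z=\gamma_{n}\bigl(M(K-m(0))\bigr)+o(1),
\]
and the Gaussian measure on the right lies in $[1-C/M,1]$ by (N2).

Set $P:=1+|\nabla\psi|^{2}$. By Lemma \ref{lem:model} and the inequality $t''/\Lambda\leq(1+x_{0}^{2})^{-1}$, we can now fix $\Lambda\geq M$ so large that, on $\overline\Omega$,
\begin{gather}
\D^{2}W\succ0,
\qquad
B\succeq c\,\Id,
\qquad
-CB\preceq\D^{2}U\preceq CB,
\qquad
|\nabla U|^{2}\leq CP,\label{eq:structure}\\
\bigl|\cF[\overline\Psi]-W\bigr|+\bigl|\log\bigl((2\pi)^{-(n+1)/2}Z\bigr)\bigr|\leq CP/M,\label{eq:residual}\\
\cE\geq(2n+4)\frac{x_{0}^{2}-1}{x_{0}^{2}+1}-n-1+\frac13|\nabla\psi|^{2}.\label{eq:lyapunov}
\end{gather}
If $|x_{0}|\leq2$, then $t\leq1$ and $\nabla\psi=Mz$. Considering $|x_{0}|>2$ and $|x_{0}|\leq2$ separately in \eqref{eq:lyapunov}, we obtain
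\begin{equation}\label{eq:core}
\cE\geq P/4
\quad\text{outside the core}\quad
\mathcal{C}:=\bigl\{Y\in\overline\Omega:|x_{0}|\leq2,\ M|z|\leq10\sqrt n\bigr\}.
\end{equation}

\textit{The target.}
Let $\nu:=Z^{-1}e^{-W}\mathbf{1}_{\Omega}\dd Y$, which is log-concave by \eqref{eq:structure}. Let $\Phi$ be the Brenier potential from $\gamma_{1+n}$ to $\nu$, and let $\Psi$ be its Legendre transform. By Proposition \ref{prop:regularity}, $\Phi$ is smooth, $\Psi$ is smooth on $\Omega$, and $\Psi=+\infty$ outside $\overline\Omega$. Equation \eqref{eq:MA} reads $\cF[\Psi]=W+\log((2\pi)^{-(n+1)/2}Z)$. Hence \eqref{eq:residual} gives
\begin{equation}\label{eq:close}
\bigl|\cF[\Psi]-\cF[\overline\Psi]\bigr|\leq CP/M
\qquad\text{on }\Omega.
\end{equation}

\textit{The barriers.}
Set $L:=\min\{1,\rho^{2}/4\}M$ and $\delta:=L^{-1/2}$. By Lemma \ref{lem:model}(iv) and the choice of $R$, we have $U>L$ on $\partial\Omega$. For $0\leq r<L$, let $\Gamma(r):=-\sqrt L\log(1-r/L)$, so that $\Gamma'\geq\delta$ and $\Gamma''=\delta(\Gamma')^{2}$. Define
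\[
\Psi^{+}:=\overline\Psi+\Gamma(U)\quad\text{on }\Omega\cap\{U<L\},
\qquad
\Psi^{-}:=\overline\Psi-\delta U\quad\text{on }\overline\Omega.
\]

The set $\overline\Omega\cap\{U\leq L\}$ is a compact subset of $\Omega$, and $\Gamma(r)\to\infty$ as $r\uparrow L$. Thus $\Psi-\Psi^{+}$ attains its maximum at an interior point $Y^{+}$. There, $\nabla\Psi=\nabla\Psi^{+}$ and $0\prec\D^{2}\Psi\preceq\D^{2}\Psi^{+}$. By concavity of $\log\det$,
\[
\cF[\Psi]\geq\cF[\Psi^{+}]
\geq\cF[\overline\Psi]+\Gamma'\cE+(\Gamma')^{2}\Bigl(\tfrac12|\nabla U|^{2}-\delta\langle B^{-1}\nabla U,\nabla U\rangle\Bigr).
\]
The last term is nonnegative for large $M$, since $B\succeq c\,\Id$. If $Y^{+}\notin\mathcal{C}$, then \eqref{eq:core} and \eqref{eq:close} give $\delta/4\leq C/M$. This is false for large $M$, because $\delta$ is a constant multiple of $M^{-1/2}$. Therefore, $Y^{+}\in\mathcal{C}$.

The lower semicontinuous function $\Psi-\Psi^{-}$ attains its minimum over $\overline\Omega$ at some $Y^{-}$. By convexity, $\nabla\Psi^{-}(Y^{-})$ is a subgradient of $\Psi$ at $Y^{-}$. Hence $Y^{-}$ belongs to the range of $\nabla\Phi$, which is $\Omega$. At this point, $\nabla\Psi=\nabla\Psi^{-}$ and $\D^{2}\Psi\succeq\D^{2}\Psi^{-}\succeq B/2$ for large $M$. A Taylor expansion and \eqref{eq:structure} give
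\[
\cF[\Psi]\leq\cF[\Psi^{-}]\leq\cF[\overline\Psi]-\delta\cE+C\delta^{2}P.
\]
If $Y^{-}\notin\mathcal{C}$, then $\delta/4\leq C/M+C\delta^{2}$, which is again false for large $M$. Therefore, $Y^{-}\in\mathcal{C}$.

The core has diameter at most $C/M$. By \eqref{eq:initial} and $\Lambda\geq M$, we also have $|\Psi^{\pm}|\leq C/M$ and $|\nabla\Psi^{+}|\leq C$ on it. Convexity of $\Psi$ gives
\[
\Psi(Y^{+})-\Psi(Y^{-})\leq\langle\nabla\Psi^{+}(Y^{+}),Y^{+}-Y^{-}\rangle\leq C/M.
\]
Thus $\max(\Psi-\Psi^{+})\leq\min(\Psi-\Psi^{-})+C/M$. After adding a constant to $\Psi$ so that the minimum is zero, we conclude that
\begin{equation}\label{eq:sandwich}
-\delta U\leq\Psi-\overline\Psi\leq\Gamma(U)+C/M
\qquad\text{on }\Omega\cap\{U<L\}.
\end{equation}

\textit{Conclusion.}
Fix $s_{0}>0$, independent of $M$, such that $a(t_{*},s)\geq\frac34a_{*}$ for $|s|\leq s_{0}$. For $M>t_{*}$, choose $y_{0}^{*}$ with $t(y_{0}^{*})=t_{*}$, and consider the segment
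\[
Y_{s}:=\bigl(y_{0}^{*},\,m(t_{*})+s\xi(t_{*})\bigr)\in\Omega
\qquad(|s|\leq s_{0}).
\]
On this segment, $g_{ss}\leq4/(3a_{*})$, so $U\leq C$. By \eqref{eq:sandwich}, $|\Psi-\overline\Psi|\leq CM^{-1/2}$ there. For large $M$, it follows that
\[
\Psi(Y_{s_{0}})+\Psi(Y_{-s_{0}})-2\Psi(Y_{0})
\leq2g(t_{*},s_{0})+CM^{-1/2}\leq\frac{2s_{0}^{2}}{a_{*}}.
\]
With $\bar\xi:=(0,\xi(t_{*}))$, some point $Y$ of the segment therefore satisfies $\Psi_{\bar\xi\bar\xi}(Y)\leq2/a_{*}$. At $X:=\nabla\Psi(Y)$, we have $\D^{2}\Phi(X)=\D^{2}\Psi(Y)^{-1}$. The Cauchy--Schwarz inequality $\langle\bar\xi,\bar v\rangle^{2}\leq\Psi_{\bar\xi\bar\xi}(Y)\,\Phi_{\bar v\bar v}(X)$ completes the proof.
\end{proof}

\section{Sharpness for every convex body}\label{sec:sharpness}

In this section, $Q=\Id$, and $v\in\R^{n}$ is normalised by $N_{\Id,K}(v)=1$. We write $\|\cdot\|$ for the norm with unit ball $K-K$, which is dual to $w_{K}$. Set
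\[
b_{k}:=b_{k}(v),
\qquad
\ell_{k}:=\ell(b_{k}),
\qquad
\eta_{k}:=\omega(b_{k}).
\]
Then $\sum_{k}\eta_{k}=1$. Since $\log(1/\eta_{k})=\frac43\log(1/b_{k})+\frac13\log\ell_{k}$, we also have
\begin{equation}\label{eq:eta}
\eta_{k}\geq e^{-2\ell_{k}}.
\end{equation}

\subsection{A dual decomposition}

The next lemma assigns a vector $u_{k}$ and a time $\tau_{k}$ to each scale. The needle will turn towards $u_{k}$ when the remaining time is of order $\tau_{k}$.

\begin{lemma}[Directions and times]\label{lem:dual}
There exist $u_{k}\in\R^{n}$ and $\tau_{k}>0$, $k\in\Z$, such that, with $r_{k}:=(\ell_{k}\tau_{k})^{-1/2}$,
\[
\langle u_{k},v\rangle=\eta_{k},
\qquad
|u_{k}|^{2}\leq\eta_{k}\tau_{k},
\qquad
\tau_{k+1}\geq2\tau_{k},
\qquad
\sum_{j\geq k}\|u_{j}\|\leq5r_{k}.
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, there is $p_{k}\in\R^{n}$ with $\langle p_{k},v\rangle=b_{k}$ and $\langle p_{k},\cdot\rangle\leq b_{k}(\cdot)$. By \eqref{eq:bk-basic}, $|p_{k}|\leq2^{k}$ and $\|p_{k}\|\leq2^{-k}$. Define
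\[
u_{k}:=(b_{k}/\ell_{k})^{1/3}p_{k},
\qquad
\tau_{k}:=4^{k}(b_{k}^{2}\ell_{k})^{-1/3}.
\]
Then $\eta_{k}\tau_{k}=4^{k}(b_{k}/\ell_{k})^{2/3}$ and $r_{k}=2^{-k}(b_{k}/\ell_{k})^{1/3}$. This gives the first two claims and $\|u_{k}\|\leq r_{k}$.

By \eqref{eq:omega}, the functions $b^{2}\ell(b)$ and $b/\ell(b)$ are increasing, and each grows by a factor of at most $4$ when $b$ is doubled. Since $b_{k+1}\leq2b_{k}$, we obtain $\tau_{k+1}\geq4^{2/3}\tau_{k}$ and $r_{k+1}\leq2^{-1/3}r_{k}$. Finally, $(1-2^{-1/3})^{-1}<5$.
\end{proof}

\subsection{Construction of the needle}

\begin{proposition}[A needle adapted to $v$]\label{prop:needle}
There exist a needle $(\xi,m,a)$ in $35K$ and a time $t_{*}$ such that
\[
a(t_{*},0)\,\langle\xi(t_{*}),v\rangle^{2}\geq\frac1{1008}.
\]
\end{proposition}

\begin{proof}
Choose a finite set $I\subset\Z$ with $\sum_{k\in I}\eta_{k}\geq1/2$. All indices below range over $I$. Set
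\[
\bar u:=\sum_{k}u_{k},
\qquad
\tau_{*}:=\frac{|\bar u|^{2}}{18},
\qquad
t_{*}:=1+2\tau_{*}.
\]
We have $\langle\bar u,v\rangle\geq1/2$, so $\tau_{*}>0$. We describe all functions in terms of the remaining time $\tau:=t_{*}-t$, while dots still denote derivatives in $t$. The condition $t\leq1$ becomes $\tau\geq2\tau_{*}$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\leq3$.

\textit{The direction.}
Let
\[
u(\tau):=\sum_{\tau_{k}\leq\tau_{*}}\chi(\tau/\tau_{k})u_{k}+\sum_{\tau_{k}>\tau_{*}}u_{k}.
\]
This path equals $\bar u$ for $\tau\leq0$ and is constant for $\tau\geq\tau_{*}$. The intervals $(\tau_{k}/2,\tau_{k})$ are disjoint, so
\[
\int_{\R}|\dot u|^{2}\leq\frac92\sum_{k}\frac{|u_{k}|^{2}}{\tau_{k}}\leq\frac92.
\]
By the Cauchy--Schwarz inequality, $|u-\bar u|\leq(9\tau_{*}/2)^{1/2}=|\bar u|/2$. Thus $|u|\geq|\bar u|/2$ at all times. In particular, $\tau_{k}>\tau_{*}$ for at least one $k\in I$. We set $\xi:=u/|u|$. Since $|\dot\xi|\leq|\dot u|/|u|$,
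\[
\int_{\R}|\dot\xi|^{2}\leq\frac{18}{|\bar u|^{2}}=\frac1{\tau_{*}}.
\]

\textit{The amplitude.}
Define
\[
\alpha(\tau):=\chi\Bigl(\frac\tau{2\tau_{*}}\Bigr)\Bigl(\frac6{\tau_{*}}+\int_{\tau}^{\infty}|\dot\xi(\tau')|^{2}\dd\tau'\Bigr)^{-1}.
\]
For $\tau\leq\tau_{*}$, we have $\dot\alpha=-\alpha^{2}|\dot\xi|^{2}$. For $\tau\geq\tau_{*}$, we have $\dot\xi=0$ and $\dot\alpha\leq\frac3{2\tau_{*}}\cdot\frac{\tau_{*}}6$. Consequently,
\begin{equation}\label{eq:alpha}
\dot\alpha+\alpha^{2}|\dot\xi|^{2}\leq\frac14,
\qquad
0\leq\alpha\leq\frac{\tau_{*}}6,
\qquad
\alpha\big|_{\tau=0}\geq\frac{\tau_{*}}7.
\end{equation}

\textit{The profile.}
To shorten the needle, we use a positive solution of the heat equation. With $\lambda_{k}:=\sqrt{\ell_{k}/(\tau_{*}\tau_{k})}$, let
\[
h:=\frac12\sum_{k}\eta_{k}\cosh(\lambda_{k}s)\,e^{-\ell_{k}\tau/\tau_{k}}.
\]
Then $h_{t}=\tau_{*}h_{ss}>0$, and $h_{s}^{2}\leq hh_{ss}$ by the Cauchy--Schwarz inequality. Let $F$ be a smooth convex function on $[0,\infty)$ with $F(0)=1$, $-1\leq F'\leq0$, and $F=0$ on $[2,\infty)$. A mollification of $r\mapsto\max\{1-r,0\}$ has these properties. We set
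\[
a:=\alpha F(h).
\]
This function is smooth, bounded, and satisfies the requirements of (N1). At $\tau=s=0$, we have $h\leq1/2$, so $F(h)\geq1/2$. Hence
\[
a(t_{*},0)\,\langle\xi(t_{*}),v\rangle^{2}
\geq\frac{\tau_{*}}{14}\cdot\frac1{4|\bar u|^{2}}=\frac1{1008}.
\]

\textit{Verification of \textup{(N3)}.}
Write $S:=\alpha|F'(h)|h_{ss}\geq0$. Then $a_{t}=\dot\alpha F(h)-\tau_{*}S$, and convexity of $F$ gives $a_{ss}\geq-S$. Since $F'(h)=0$ for $h\geq2$, we also have $a_{s}^{2}\leq\alpha^{2}|F'(h)|hh_{ss}\leq2\alpha S$. For $\eps\leq\tau_{*}/2$, it follows that
\[
\max\bigl\{0,\,a_{s}^{2}-(a+\eps)a_{ss}\bigr\}\leq(3\alpha+\eps)S\leq\tau_{*}S.
\]
Using $0\leq F\leq1$, we see that the left-hand side of (N3) is at most
\[
F(h)\bigl(\dot\alpha+\alpha^{2}|\dot\xi|^{2}\bigr)+(2\alpha\eps+\eps^{2})|\dot\xi|^{2}.
\]
By \eqref{eq:alpha} and the boundedness of $\dot\xi$, this is at most $1/2$ for small $\eps$.

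\textit{The length of the needle.}
Suppose that $a>0$ at $(\tau,s)$. Then $\tau<2\tau_{*}$ and $h<2$. Let $k$ be the least index in $I$ with $\tau_{k}>\min\{\tau,\tau_{*}\}$. Only indices $j\geq k$ contribute to $u(\tau)$, so Lemma \ref{lem:dual} gives $\|\xi\|\leq10r_{k}/|\bar u|$. Moreover, $\tau\leq2\tau_{k}$. Keeping only the $k$th term of $h$ and using \eqref{eq:eta}, we obtain
\[
2>\tfrac14\exp\bigl(\lambda_{k}|s|-4\ell_{k}\bigr).
\]
Since $\ell_{k}\geq1$, this implies $|s|\leq7\ell_{k}/\lambda_{k}=7\sqrt{\tau_{*}}/r_{k}$. Therefore,
\begin{equation}\label{eq:length}
\|s\xi\|\leq\frac{70\sqrt{\tau_{*}}}{|\bar u|}=\frac{70}{\sqrt{18}}<17
\qquad\text{wherever }a>0.
\end{equation}

\textit{The centre.}
After translating $K$, we may assume that $B_{2\rho}(0)\subset K$ for some $\rho>0$. Consider the segments
\[
\Sigma_{\tau}:=\{s\xi(\tau):\|s\xi(\tau)\|\leq17\}.
\]
They depend continuously on $\tau$, and they are constant for $\tau\leq0$ and for $\tau\geq\tau_{*}$. The endpoints of $\Sigma_{\tau}$ differ by an element of $34(K-K)$, so a translate of $\Sigma_{\tau}$ lies in $34K$. The convex sets
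\[
\{m\in\R^{n}:m+\Sigma_{\tau}\subset34K+B_{\rho}(0)\}
\]
therefore have a common point when $\tau$ ranges over a small neighbourhood of any given time, or over one of the two half-lines. A partition of unity gives a smooth selection $m$ which is constant for $\tau\leq-\tau_{*}$ and for $\tau\geq2\tau_{*}$. This completes (N1). Finally, $m+\Sigma_{\tau}+B_{\rho}(0)\subset35K$, so \eqref{eq:length} gives (N2) for the body $35K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $Q=\Id$, that $v\neq0$, and, by homogeneity, that $N_{\Id,K}(v)=1$. Propositions \ref{prop:needle} and \ref{prop:realisation} give a log-concave target on a cylinder over $35K$ whose Brenier potential from $\gamma_{1+n}$ satisfies $\sup\Phi_{\bar v\bar v}\geq1/2016$. Dilating the target by $1/35$ divides $\Phi$ by $35$. The theorem follows with $c=1/70560$.
\end{proof}

\section{Ellipsoids}\label{sec:ellipsoids}

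For an integer $j\geq1$, let $\theta_{j}$ solve $\omega(\theta_{j})=1/j$, that is, $\theta_{j}^{4}=j^{-3}\ell(\theta_{j})$. Then $j^{-3}\leq\theta_{j}^{4}\leq j^{-3}\log(e+j)$. Hence $\ell(\theta_{j})\asymp\log(2j)$, and
\begin{equation}\label{eq:theta}
\theta_{j}^{-2}\asymp\frac{j^{3/2}}{\sqrt{\log(2j)}}.
\end{equation}

\begin{lemma}[The gauge of an ellipsoid]\label{lem:ellipsoid}
Let $Q=\Id$ and $K=EB_{2}^{d}$, where $E\succ0$. Then
\[
N_{\Id,K}(v)^{2}\leq\frac{24^{2}}{d\,\theta_{2d}^{2}}\,\langle Ev,v\rangle
\qquad(v\in\R^{d}).
\]
For the data \eqref{eq:example} in any dimension $n\geq1$, we have $N_{\Id,K}(v)\geq1/\theta_{n}$ and $\|v\|_{q}\leq24n^{1/q}$ for $1\leq q\leq\infty$.
\end{lemma}

\begin{proof}
Here, $w_{K}(v)=2|Ev|$. Let $P_{j}$ be the spectral projection of $E$ for the interval $[4^{j},4^{j+1})$, and set $\alpha_{j}:=2^{j}|P_{j}v|$. At most $d$ of these numbers are nonzero, and $\sum_{j}\alpha_{j}^{2}\leq\langle Ev,v\rangle$. By \eqref{eq:bk-basic},
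\[
b_{k}(v)\leq\sum_{j}b_{k}(P_{j}v)\leq8\sum_{j}2^{-|k-j|}\alpha_{j}.
\]
Young's inequality gives
\begin{equation}\label{eq:young}
\|v\|_{q}\leq24\,\|(\alpha_{j})\|_{\ell^{q}}
\qquad(1\leq q\leq\infty).
\end{equation}
Normalise $\langle Ev,v\rangle=1$, so that $\|v\|_{1}\leq24\sqrt d$ and $\|v\|_{2}\leq24$. With $\theta:=\theta_{2d}$, \eqref{eq:omega} gives $\omega(b)\leq\omega(\theta)(b/\theta+b^{2}/\theta^{2})$ for all $b\geq0$. For $\lambda:=24/(\theta\sqrt d)$, we deduce that
\[
\sum_{k}\omega\bigl(b_{k}(v)/\lambda\bigr)\leq\frac{d+d}{2d}=1.
\]
This proves the first claim.

For the data \eqref{eq:example}, we have $\alpha_{j}=1$ for $1\leq j\leq n$ and $\alpha_{j}=0$ otherwise, so \eqref{eq:young} gives the bound on $\|v\|_{q}$. For $1\leq k\leq n$ and every $z$, the expression minimised in \eqref{eq:bk} is at least $2^{k}|v_{k}-z_{k}|+2^{k}|z_{k}|\geq1$, where $v_{k}$ and $z_{k}$ are the $k$th coordinates. Thus $n\,\omega(1/N_{\Id,K}(v))\leq1$, which is the remaining claim.
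\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}]
Clearly, $\kappa_{d}^{G}\leq\kappa_{d}$. The reduction to $Q=\Id$ replaces $\D^{2}\Phi$, $\Sigma$, and $Q\#\Sigma$ by their congruences under $Q^{-1/2}$, so it suffices to bound $\kappa_{d}$ in that case. Theorem \ref{thm:upper}, Lemma \ref{lem:ellipsoid} with $E=\Sigma^{1/2}$, and \eqref{eq:theta} give $\kappa_{d}\leq C\sqrt{d/\log d}$.

For the lower bound, apply Theorem \ref{thm:lower} to the data \eqref{eq:example} with $n=d-1$. We obtain a log-concave target on $[-R,R]\times K$ such that the Brenier potential from $\gamma_{d}$ satisfies $\sup\Phi_{\bar v\bar v}\geq c\,\theta_{n}^{-2}$. The cylinder is contained in $EB_{2}^{d}$, where
\[
E:=\sqrt2\,\diag(R,4,4^{2},\dots,4^{n}),
\]
and $\langle E\bar v,\bar v\rangle=\sqrt2\,n$ for every value of $R$. By \eqref{eq:theta},
\[
\kappa_{d}^{G}\geq\frac{c}{\sqrt2\,n\,\theta_{n}^{2}}\asymp\sqrt{\frac d{\log d}}.\qedhere
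\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
If $q\leq4/3$, then $\omega(b)\leq b^{4/3}$ gives $N_{Q,K}(v)\leq\|v\|_{4/3}\leq\|v\|_{q}$, and Theorem \ref{thm:upper} applies. In the examples of the preceding proof, $\|\bar v\|_{q}^{2}\leq24^{2}n^{2/q}$, while $\sup\Phi_{\bar v\bar v}$ is at least a universal multiple of $n^{3/2}/\sqrt{\log(2n)}$. The ratio is unbounded when $q>4/3$.
\end{proof}

\section{Scope and open questions}\label{sec:open}

\begin{remark}[Scope of the examples]
The half-length $R$ in Theorem \ref{thm:lower} is very large, and the point $X$ lies far in the Gaussian tail. The examples therefore restrict global pointwise estimates only. They do not exclude a dimension-free matrix bound on a set of large Gaussian measure. All of our comparisons hold up to universal factors, so they do not address the exact coefficients asked for in \cite[Question 6.1]{Gwozdz}.
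\end{remark}

\begin{question}
Does Theorem \ref{thm:lower} hold with targets carried by $K$ itself, without the additional coordinate? Does the lower bound in Theorem \ref{thm:ellipsoid} persist if the target must be uniform on a convex body inside the ellipsoid?
\end{question}

\section*{AI disclosure}

This manuscript was produced by an AI system. The proofs do not rely on numerical experiments, and they have not been refereed or formally verified.

\end{document}
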